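\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title,titletoc]{appendix}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\bx{\mathbf x}
\def\bE{\mathbf E}
\def\one{\mathbf 1}
\def\RR{\mathbb R}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Asymptotically Uniformly Best Slicing in Gaussian Single-Index Models: The Threshold $n^{3/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliced, overlapping and cumulative inverse regression all apply a fixed $n\times n$ matrix, or kernel, to the predictors sorted by the response. We ask whether one procedure can be as accurate as every kernel at every link function. We study single-index models with $p$ Gaussian predictors in which the conditional variance of the index given the response is bounded below. No smoothness is assumed. If $p\ge n^{3/4}\log^{16}n$ and $p/n$ stays away from one, a data-driven kernel matches the squared correlation of any fixed kernel up to $o(1)$, even a kernel designed with knowledge of the link. If $2\le p\le n^{3/4}/\log^{10}n$, every estimator is asymptotically no better than a random guess at some link where a fixed kernel is consistent. The estimator is defined by a finite search and is not computationally efficient.
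\end{abstract}

\section{Introduction}

Sufficient dimension reduction looks for a few linear combinations of a predictor $\bx\in\RR^p$ that carry all its information about a response $y$. The basic case is the single-index model
\begin{equation}\label{model}
y=f(\beta^\top\bx,\epsilon),
\end{equation}
where the link $f$ is unknown and $\epsilon$ is independent of $\bx$. Sliced inverse regression (SIR) \cite{Li} estimates the direction of $\beta$ by sorting the sample according to $y$, cutting it into slices, and extracting the leading direction of the slice means.

How to form and combine the slices has been debated ever since. Small slices were studied in \cite{HC,ZN}, cumulative slices in \cite{ZZF}, and sums over several slicing schemes in \cite{CZ}. Zhang, Yu and Wu \cite{ZYW} proposed overlapping SIR (OSIR), which pools adjacent slices. They supported its general superiority by a heuristic argument and by simulations, and noted that it still works with one observation per slice. At that resolution a slicing scheme is simply a matrix of weights on pairs of ranks. This suggests a question that covers all such refinements at once: \emph{is there a procedure that no matrix of weights can improve on, at any link?}

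We show that the answer depends on the dimension, and changes at $p=n^{3/4}$ up to logarithmic factors. We assume that $\bx$ is Gaussian, that the conditional variance of the index given $y$ is bounded below, and that $p/n$ stays away from one. Accuracy is compared up to an additive $o(1)$. Above the threshold such a procedure exists, although the link may be arbitrarily rough and may change with $n$. Below the threshold none exists. The reason is that ranks locate the responses only approximately. Even a statistician who knows the link has only about $\exp(n^{3/4})$ essentially different useful weight matrices, while $p$ predictors allow a choice among $\exp(o(p))$ candidates at no first-order cost.

The paper is arranged as follows. Section \ref{sec:kernel} reviews SIR and its relatives. Section \ref{sec:main} states the results and describes the estimator. Section \ref{sec:connect} relates them to earlier work, and Section \ref{sec:end} discusses their limits. The proofs are in the appendices.

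\section{Inverse regression with a rank kernel}\label{sec:kernel}

Let $\bx\sim N(\mu,\Sigma)$ with $\mu$ and $\Sigma\succ0$ unknown. Normalize $\beta^\top\Sigma\beta=1$ and put $z=\beta^\top(\bx-\mu)$. For $0<\kappa<1$, let $\mathcal P(p,\kappa)$ be the class of all models \eqref{model}, with $f$ measurable, such that
\begin{equation}\label{noise}
\Var(z\mid y)\ge\kappa\quad\text{almost surely.}
\end{equation}
For example, \eqref{noise} holds for $y=g(z)+\epsilon$ with standard logistic noise and any bounded measurable $g$, with $\kappa$ depending only on $\sup|g|$. As in \cite{Li}, we measure accuracy by the squared correlation between the estimated and true indices,
$$R^2(\hat\beta)=(\hat\beta^\top\Sigma\beta)^2/\hat\beta^\top\Sigma\hat\beta .$$

Sort $n$ independent observations by $y$, breaking ties at random, and let $X$ be the $n\times p$ matrix of sorted and centered predictors. A \emph{kernel} is any nonrandom symmetric $n\times n$ matrix $W$. It defines the estimator
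$$\hat\beta_W=\arg\max_{v}\frac{v^\top X^\top WXv}{v^\top X^\top Xv}.$$
If the maximizing direction is not unique, the method gives no answer and we set $R^2(\hat\beta_W)=0$.

Write $\one_S$ for the indicator vector of a set of ranks. SIR uses $W=\sum_S\one_S\one_S^\top/|S|$, summed over $H$ consecutive slices whose sizes differ by at most one. OSIR of level $L$ takes the same sum over all bundles of $L+1$ adjacent slices, truncated at the two ends. Cumulative slicing uses $\sum_k\one_{[1,k]}\one_{[1,k]}^\top$. Sums of such matrices, and smoothers applied to the ranks, are also kernels.

\section{A uniformly best choice of kernel}\label{sec:main}

The main result concerns the range
\begin{equation}\label{range}
n^{3/4}\log^{16}n\le p\le(1-\kappa)n .
\end{equation}

\begin{theorem}\label{thm:main}
There is an estimator $\hat\beta^*$, a function of $X$ alone, with the following property. For all $\kappa,\varepsilon\in(0,1)$ and $k\ge1$ there is $n_0$ such that, whenever $n\ge n_0$ and \eqref{range} holds,
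$$\sup_{P\in\mathcal P(p,\kappa)}\ \sup_W\ P\Big\{R^2(\hat\beta^*)<R^2(\hat\beta_W)-\varepsilon\Big\}\le n^{-k}.$$
\end{theorem}

The competing kernel may depend on $P$. By a union bound, $\hat\beta^*$ also matches the best of any polynomial number of kernels chosen in hindsight, such as SIR and OSIR over all $H$ and $L$. Tuning the number of slices in SIR cannot achieve the same.

\begin{proposition}\label{prop:strict}
If $n^{3/4}\log^{16}n\le p\le n/\log^{15}n$, there are models in $\mathcal P(p,1/2)$ under which, in probability, $R^2(\hat\beta^*)\to1$ while the largest $R^2$ of SIR over $2\le H\le n/2$ tends to $0$.
\end{proposition}

The exponent $3/4$ cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $2\le p\le n^{3/4}/\log^{10}n$. For every estimator $\hat\beta$ based on the full sample there are a model in $\mathcal P(p,1/2)$, with $\mu=0$ and $\Sigma=I$, and a kernel $W$ such that
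$$\bE R^2(\hat\beta)\le 1/p+o(1),\qquad \bE R^2(\hat\beta_W)\ge1-o(1).$$
The $o(1)$ terms depend only on $n$.
\end{theorem}

Theorem \ref{thm:main} is proved in Appendix \ref{app:main}, and the other two results in Appendix \ref{app:examples}. The rest of this section gives the ingredients of Theorem \ref{thm:main}, under its assumptions.

\subsection{What a kernel can achieve}

Put $N=n-1$, $d=p-1$, $\gamma=d/N\le1-\kappa$ and $\ell=\log n$. Let $\cH\subset\RR^n$ be the $N$-dimensional space of centered vectors. Operators act on $\cH$ unless stated otherwise, and are extended by $A\one=0$. An event holds \emph{with high probability} (whp) if, for every $k$, it fails with probability $O(n^{-k})$ uniformly in $p$, $P$ and $W$.

Write $z=(z_1,\dots,z_n)$ for the indices sorted by $y$. Let $\zeta$ be this vector centered and rescaled so that $\|\zeta\|^2=N$. The rescaling factor is $1+O(\ell/\sqrt n)$ whp. After a linear change of the predictors, $X=[\zeta,G]$, where the $d$ columns of $G$ are independent standard Gaussian vectors in $\cH$, independent of $\zeta$. If $X\hat\beta=a\zeta+Gb$, then whp
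$$R^2(\hat\beta)=\frac1{1+\err}+o(1),\qquad \err:=\|b\|^2/a^2 .$$

Let $\cA_\eta$ be the set of symmetric operators $A$ with
$$-\eta^{-1}I\preceq A\prec I,\qquad|\tr A-d|\le1,\qquad\tr A^2\le(1-\eta)d .$$
We associate with $A$ the operator $T=A(I-A)^{-1}$. We will see that when $\zeta^\top A\zeta=0$, the kernel $-T$ has error close to $\|A\zeta\|^2/(d-\tr A^2)$. To compare this ratio with a number $\theta>0$, put $\sigma=\theta(1-\gamma)$ and
\begin{equation}\label{Phi}
\Phi_\theta(A)=\|A\zeta\|^2+2\sigma\,\zeta^\top A\zeta+\theta\,(\tr A^2-2\tr A+d).
\end{equation}
Every successful kernel makes this criterion negative.

\begin{proposition}\label{prop:oracle}
Fix $\theta_0,\varepsilon>0$. There is $\eta>0$ such that every kernel $W$ has a nonrandom set $\mathcal N\subset\cA_\eta$ of $O(n^6)$ operators with the following property. Whp, if $\hat\beta_W$ is unique and has $\err\le\theta_0$, then some $A\in\mathcal N$ satisfies $|\zeta^\top A\zeta|\le d/2$ and
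$$\Phi_\theta(A)\le-\eta d\qquad\text{for all }\theta\in[\err+\varepsilon,\ \theta_0+1].$$
The members of $\mathcal N$ are functions of the compression of $W$ to $\cH$.
\end{proposition}

The proof is in Appendix \ref{app:oracle}.

\subsection{Ranks distinguish few kernels}

A \emph{decomposition} is a family of orthogonal projections $P_k$ that sum to the identity of $\cH$. An operator $\sum_ka_kP_k$ is said to be \emph{adapted} to it. The next result is the core of the paper: one short list of decompositions serves all links.

\begin{proposition}\label{prop:list}
There is a list $\cL$ of $\exp(o(p))$ decompositions, each with at most $\ell\sqrt n$ parts and depending only on $(n,p)$, such that every $P\in\mathcal P(p,\kappa)$ satisfies one of the following.
\begin{itemize}
\item[(a)] Whp, some two-part decomposition in $\cL$ has a part $P_1$ of rank at most $2p$ with $\|P_1\zeta\|^2\ge p\ell/2$.
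\item[(b)] For every fixed $C$ and all nonrandom $\theta\le C$ and symmetric $A$ with $\|A\|\le C$, there is a nonrandom $A^*$, adapted to a member of $\cL$, such that whp $\Phi_\theta(A^*)\le\Phi_\theta(A)+o(p)$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:list}. Informally, the exponent arises as follows. An oscillation of the inverse regression curve with a period of $s$ ranks keeps its phase over about $s^2$ ranks, and its position is known only to within $\sqrt n$ ranks. Periods up to $s$ can therefore be exploited only through about $s\sqrt n$ numbers. Longer periods fill a space of dimension about $n/s$, which can be retained whole if $n/s\ll p$. Both counts equal $n^{3/4}$ at $s=n^{1/4}$.

\subsection{Selecting the kernel}\label{sec:select}

Given tolerances $\eta_0,\delta>0$, let $\mathcal D$ consist of all $A\in\cA_{\eta_0}$ that are adapted to a member of $\cL$ and have eigenvalues in $n^{-2}\mathbb Z$. Then $\log|\mathcal D|=o(p)$. For each $A\in\mathcal D$, let $u=X\hat\beta$ minimize $u^\top Tu/\|u\|^2$, and compute
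$$\lambda_A=\frac{u^\top Tu}{\|u\|^2},\qquad S_A=\frac{\|Tu\|^2}{\|u\|^2},\qquad \hat R_A^2=1-\frac{S_A}{\gamma(1+S_A)} .$$
Accept $A$ if $|\lambda_A|\le\delta\gamma$. The estimator $\hat\beta^*$ is the accepted candidate with the largest $\hat R_A^2$, and is arbitrary if none is accepted. In Theorem \ref{thm:main} the two tolerances tend to zero sufficiently slowly.

\section{Connections with existing methods}\label{sec:connect}

The closest results for growing $p$ are the consistency theorem of \cite{LZL} and the minimax rates of \cite{LLHL,HTL}. They assume a slice stability condition on the inverse regression curve, and the rates describe the worst-case error up to constants. Theorem \ref{thm:main} needs no such condition and compares methods at each model separately. For one fixed smooth link, a slowly growing number of slices already captures the curve. The content of the theorem is its uniformity over links and kernels. For fixed $p$, optimal weighting of given slice means was studied in \cite{CN}, and semiparametric efficiency under smoothness conditions in \cite{MZ}.

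Several tools are borrowed. Lemma \ref{lem:gauss} is a uniform version of the eigenvector formulas for spiked matrices \cite{BN}. Its proof combines Gordon's inequality \cite{Gordon} with Bolthausen's conditioning method \cite{Bolt}. The weights \eqref{weights} are analogous to those of optimally weighted principal components \cite{HYFB}. Choosing among many smoothers by an estimated risk is the strategy of \cite{BD}, and $\hat R_A^2$ is in the spirit of the observable corrections of \cite{Bellec}. Compressing a matrix by polynomial moments on tiles is familiar from \cite{BCR}. The exponent $3/4$ reflects the same fluctuations of order statistics as the remainder in Bahadur's representation \cite{Bahadur}.

\section{Conclusions and Discussions}\label{sec:end}

In Gaussian single-index models satisfying \eqref{noise}, the search for better slicing schemes has an asymptotic end point in the range \eqref{range}. When $p\le n^{3/4}/\log^{10}n$, no procedure can match all schemes without further assumptions on the link.

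The results have several limits. The estimator is an exhaustive search, and the logarithmic factors make the guarantee purely asymptotic. The comparison is additive in $R^2$, so it does not rank two consistent estimators. The competitors are eigenvector methods with rank kernels, which excludes sliced average variance estimation and kernels that use the numerical values of $y$. Several indices, non-Gaussian predictors and polynomial-time selection remain open.

\begin{appendices}

\section{Three lemmas}

We use standard concentration inequalities \cite{BLM,Versh}, including two consequences for Gaussian matrices. First, the singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. Hence those of $[\zeta,G]$ are of order $\sqrt N$ whp. Second, for fixed symmetric $B$, the Hanson--Wright inequality and a net argument give, with probability at least $1-2e^{-d}$,
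\begin{equation}\label{HW}
\|G^\top BG-(\tr B)I\|\le C(\sqrt d\,\|B\|_F+d\|B\|).
\end{equation}

\begin{lemma}\label{lem:gauss}
Given $\eta,\varepsilon\in(0,1)$, there are $c,C>0$ such that for fixed $A\in\cA_\eta$ and $w\in\cH$ the following holds with probability at least $1-Ce^{-cd}$. We have $G^\top TG\succeq\eta^3dI/16$. Moreover, for every $u=aw+Gb$, with
$$t=\frac{a^2\|Aw\|^2}{d-\tr A^2},\qquad E=\varepsilon t+C\,\frac{\|G^\top Tu\|^2}{d^2},$$
we have
\begin{gather*}
\big|\|b\|^2-t\big|\le E,\qquad\big|\|Tu\|^2-dt\big|\le dE,\qquad|u^\top Tu-a^2w^\top Aw|\le dE,\\
\big|\|u\|^2-a^2(\|w\|^2-2w^\top Aw)-(N-d)t\big|\le NE+\varepsilon a^2\|w\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Positivity.} Gordon's inequality \cite{Gordon} concerns centered Gaussian arrays $U_{ij},V_{ij}$ with equal variances. Suppose the covariances of $U$ are at most those of $V$ within a row, and at least those of $V$ across rows. Then $\min_i\max_j(U_{ij}-\psi_{ij})$ is stochastically at least $\min_i\max_j(V_{ij}-\psi_{ij})$, for any constants $\psi_{ij}$.

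Let $v=v_++v_-$, with $v_\pm$ in the positive and negative spectral subspaces of $T$. Then
$$\lambda_{\min}(G^\top TG)=\min_{\|b\|=1,\ v_-}\ \max_{v_+}\ \{2v^\top Gb-v^\top T^{-1}v\}.$$
Compare $U=v^\top Gb+\|v\|g_0$ with $V=v^\top\xi+\|v\|g^\top b$, where $g_0,\xi,g$ are independent standard Gaussians. The covariances differ by $(\|v\|\|v'\|-v^\top v')(1-b^\top b')$, which is nonnegative and vanishes when $b=b'$. Apply the inequality on finite subsets, pass to the limit, and condition on $g_0\le0$.

Put $\tau=\eta^2/4$ and use $2\|v\|\|g\|\le(1+\tau)\|v\|^2+\|g\|^2/(1+\tau)$. The operator $T^{-1}+(1+\tau)I=A^{-1}+\tau I$ has the same signs as $T$. Therefore
$$P\{\lambda_{\min}<x\}\le2P\{\xi^\top A(I+\tau A)^{-1}\xi-\|g\|^2/(1+\tau)<x\}.$$
The variable on the right has mean at least
$$d-1-\frac{\tau(1-\eta)d}{1-\eta/4}-d(1-\tau+\tau^2)\ge\frac{\eta^3d}8-1,$$
and Hanson--Wright gives the first claim.

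\emph{An approximate minimizer.} Suppose $Aw\ne0$. Take $a=1$ and scale $w$ so that $t=1$. With $q=\|A\|_F/\sqrt d\le\sqrt{1-\eta}$, this means $\|Aw\|^2=(1-q^2)d$. Starting from $v_1=Aw/\|Aw\|$, build orthonormal vectors $v_j\in\cH$ and $b_j\in\RR^d$ as follows.
\begin{itemize}
\item Reveal $G^\top v_j$. Let $b_j$ be its normalized component orthogonal to $b_1,\dots,b_{j-1}$.
\item Reveal $Gb_j$. Its component orthogonal to $v_1,\dots,v_j$ is standard Gaussian given the past. Complete it with $j$ independent coordinates to a standard Gaussian $\xi_j\in\cH$.
\item Let $v_{j+1}$ be the normalized component of $A\xi_j$ orthogonal to $v_1,\dots,v_j$.
\end{itemize}
We run $m+1$ steps, with $m$ fixed. Below, $\iota$ denotes quantities that can be made arbitrarily small, first by taking $m$ large and then by taking $c$ small in the failure probability $Ce^{-cd}$.

The $\xi_j$ are independent. Concentration gives $\xi_i^\top A\xi_j=d\delta_{ij}+\iota d$ and $|v_i^\top A\xi_j|\le\iota\sqrt d$ for $i\le j$. Since $v_i^\top Gb_j=0$ for $i<j$, it also gives, up to errors of norm $\iota\sqrt d$,
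$$Gb_j\approx\sqrt d\,v_j+\xi_j,\qquad A\xi_j\approx q\sqrt d\,v_{j+1}.$$
The vector $G^\top A\xi_j$ lies in the span of $b_1,\dots,b_{j+1}$. Computing its coordinates, we find, up to errors of norm $\iota d$,
$$G^\top A\xi_j\approx d(b_j+qb_{j+1}),\qquad G^\top Aw\approx d\sqrt{1-q^2}\,b_1.$$
Put $c_j=(-1)^jq^{j-1}\sqrt{1-q^2}$, $\bar b=\sum_{j\le m}c_jb_j$ and $\bar w=w+\sum_{j\le m}c_j\xi_j$. Because $c_{j+1}=-qc_j$, we have $A\bar w\approx-\sqrt d\sum_jc_jv_j$, and the sum for $G^\top A\bar w$ telescopes. Hence
$$e:=w+G\bar b-(I-A)\bar w\ \text{ has }\ \|e\|\le\iota\sqrt d,\qquad\|G^\top A\bar w\|\le\iota d .$$
Also $\|\bar b\|^2=1+\iota$ and $\|A\bar w\|^2=(1+\iota)d$, while
$$w^\top A\bar w=w^\top Aw+\iota d,\quad \bar w^\top A\bar w=w^\top Aw+(1+\iota)d,\quad\|\bar w\|^2=(1+\iota)(\|w\|^2+N).$$

Since $T$ may have a huge norm, $e$ needs a correction. Let $\Pi$ be the spectral projection of $A$ on $(1-\eta/4,1)$, and let $T_1=T(I-\Pi)$. The rank of $\Pi$ is at most $(1-\eta/2)d$, so
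\begin{equation}\label{inj}
\|G^\top v\|\ge c_\eta\sqrt d\,\|v\|\quad\text{on the range of }\Pi .
\end{equation}
We have $\|T_1\|\le C_\eta$, $\|T_1\|_F^2\le C_\eta d$, $|\tr T_1|\le C_\eta d$ and $\|T_1w\|\le C_\eta\sqrt d$. By \eqref{HW}, each of $\|G^\top T_1G\|$, $\|T_1G\|^2$ and $\|G^\top T_1w\|$ is at most $C_\eta d$.

By \eqref{inj} there is $b'$ with $\|b'\|\le\iota$ and $\Pi(e+Gb')=0$. Put $b^\circ=\bar b+b'$ and $u^\circ=w+Gb^\circ$. Then
$$Tu^\circ=A\bar w+T_1(e+Gb'),\qquad\|u^\circ-(I-A)\bar w\|\le\iota\sqrt N,\qquad \|G^\top Tu^\circ\|\le\iota d.$$
Using $u^{\circ\top}Tu^\circ=w^\top Tu^\circ+b^{\circ\top}G^\top Tu^\circ$, we see that $u^\circ$ satisfies the four estimates with $\iota$ in place of $E$ and $\varepsilon$. For general $a$ and $t$ we rescale $u^\circ$. If $Aw=0$ we take $u^\circ=aw$.

\emph{General $u$.} Let $\rho=\iota\sqrt t+\|G^\top Tu\|/d$. Positivity gives $\|b-b^\circ\|\le C_\eta\rho$, so $\|u-u^\circ\|\le C_\eta\sqrt N\rho$ and $\|T_1(u-u^\circ)\|\le C_\eta\sqrt d\rho$. Since $G^\top\Pi T=G^\top T-G^\top T_1$, \eqref{inj} gives $\|\Pi T(u-u^\circ)\|\le C_\eta\sqrt d\rho$ as well. Finally,
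$$|u^\top Tu-u^{\circ\top}Tu^\circ|=|(b-b^\circ)^\top G^\top T(u+u^\circ)|\le C_\eta d\rho^2.$$
Expanding the squares proves the four estimates for $u$.
\end{proof}

\begin{lemma}\label{lem:convert}
If $u=a\zeta+Gb$ is determined, up to scale, by the column space of $X$, then whp $\|u\|^2=(1+o(1))\{Na^2+(N-d)\|b\|^2\}$.
\end{lemma}

\begin{proof}
Condition on $\zeta$ and write $G=\zeta g^\top/\sqrt N+G'$ with $\zeta^\top G'=0$. The column space of $X$ is determined by that of $G'$. Given the latter, the law of $G'$ is invariant under its rotations. By the usual formula for a diagonal entry of an inverse Wishart matrix, $\|G'b\|^2/\|b\|^2\sim\chi^2_{N-d}$. The direction of $b$ is determined by $G'$, so $g^\top b/\|b\|$ is standard normal up to sign. Now use $\|u\|^2=(\sqrt Na+g^\top b)^2+\|G'b\|^2$.
\end{proof}

In the next proof and in Appendix \ref{app:list}, we clip each $z_i$ at $\pm\ell$. Whp this changes nothing, and the unsorted pairs remain independent and identically distributed.

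\begin{lemma}\label{lem:noise}
Take a nonrandom set of at most $\exp(n^{3/4})$ symmetric operators with $\|A\|\le C$ and $\tr A^2\le2d$. Whp all of them satisfy $\|A\zeta\|^2\ge\frac\kappa4\tr A^2-o(d)$.
\end{lemma}

\begin{proof}
Given the responses, the $z_i$ are independent. By \eqref{noise} and Markov's inequality, whp their conditional variances after clipping all exceed $\kappa/2$. The conditional mean of $\|Az\|^2$ is then at least $\frac\kappa2\tr A^2$. By Talagrand's inequality for convex Lipschitz functions, $\|Az\|$ is within $\sqrt d/\ell$ of its root mean square, except with probability $O(\exp(-cd/\ell^4))$. A union bound completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:oracle}}\label{app:oracle}

Put $t_0=\theta_0+3/\kappa$ and $\eta_0=\kappa/(5t_0)$. Choose $\eta'$ small in terms of $\theta_0,\varepsilon,\kappa$, and then $\eta$ much smaller than $\eta'$.

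Regard $W$ as an operator on $\cH$. For each $\chi\ge0$ there is a unique $\alpha$ such that $T=\alpha I-\chi W\succ-I$ and $A=T(I+T)^{-1}$ has trace $d$. This defines a continuous path of operators, starting at $A=\gamma I$. Round the eigenvalues of each $A$ down to $n^{-2}\mathbb Z$. When $A\succeq-\eta^{-1}I$, the result is determined by the position of $(\alpha,\chi)$ relative to $O(n^3)$ lines, so there are $O(n^6)$ results. Let $\mathcal N$ consist of those in $\cA_\eta$. Rounding changes the traces and quadratic forms below by $O(1/n)$.

Stop the path at the first $\chi$ where one of the following holds:
$$\text{(i) }\zeta^\top A\zeta=\eta'd;\quad\text{(ii) }\|A\zeta\|^2=t_0(d-\tr A^2);\quad\text{(iii) }\lambda_{\min}(A)=-\frac1{2\eta}.$$
None holds at $\chi=0$. Up to the stopping point $\|A\zeta\|^2\le t_0(d-\tr A^2)$, so Lemma \ref{lem:noise} gives $d-\tr A^2\ge\eta_0d$.

Suppose the path never stopped. As $\chi\to\infty$, $A$ would tend to the identity off the top eigenspace of $W$, so this eigenspace would have codimension less than $d$. It would meet the column space of $X$ in dimension at least two, contrary to the uniqueness of $\hat\beta_W$.

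The stopped $A$ depends only on $\zeta$, so Lemma \ref{lem:gauss} applies conditionally, with any fixed accuracy. Let $u=\zeta+Gb$ minimize $u^\top Tu$ over $b$. Then $G^\top Tu=0$ and $t=\|A\zeta\|^2/(d-\tr A^2)\le t_0$, so $u^\top Tu\ge\eta'd/2$.

Scale $\hat u=X\hat\beta_W$ to the form $\zeta+G\hat b$. It minimizes the Rayleigh quotient of $T$ on the column space of $X$. Call the minimum $\lambda$. Since $\hat u^\top T\hat u\ge u^\top Tu>0$, we have $\lambda>0$ and
\begin{equation}\label{mono}
\|\hat u\|^2\ge u^\top Tu/\lambda\ge\|u\|^2 .
\end{equation}
Lemmas \ref{lem:gauss} and \ref{lem:convert} turn this into
\begin{equation}\label{terr}
t\le\err+\frac{2\zeta^\top A\zeta}{N-d}+o(1).
\end{equation}
As $\zeta^\top A\zeta\le N$, the right side is at most $\theta_0+2/\kappa+o(1)<t_0$. This excludes (ii).

Suppose (iii) holds, with unit eigenvector $v$. Apply Lemma \ref{lem:gauss} with $w=v$ to the solution of $G^\top TGb=-G^\top Tv$. It gives $\|b\|\ge1/(3\eta\sqrt d)$, while $\|G^\top Tv\|\le2\sqrt d$. Thus $b^\top G^\top TGb\le6\eta d\|b\|^2$, and $\lambda\le C_\kappa\eta d/N$. By \eqref{mono}, $\|\hat u\|^2\ge\eta'N/(2C_\kappa\eta)$. For small $\eta$ this contradicts Lemma \ref{lem:convert}.

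So (i) holds, and \eqref{terr} gives $t\le\err+\varepsilon/2$. For $\theta$ in the stated range,
$$\Phi_\theta(A)=(t-\theta)(d-\tr A^2)+2\sigma\eta'd\le-\tfrac12\varepsilon\eta_0d+2(\theta_0+1)\eta'd\le-2\eta d .$$
The rounded operator has all the required properties. \qed

\section{Proof of Proposition \ref{prop:list}}\label{app:list}

Matrices here act on $\RR^n$. ``Polynomial'' means polynomial of degree less than $r=\lceil\ell^2\rceil$. An error is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

\begin{lemma}\label{lem:beta}
Let $|g|\le1$ and $F(j)=\bE g(B_j)$, where $B_j\sim\mathrm{Beta}(j,m-j)$. Let $j_0$ be an integer and $t=\min(j_0,m-j_0)\ge1$. On the integers with $|j-j_0|\le\sqrt t/2$, the function $F$ is within $C2^{-r}$ of a polynomial.
\end{lemma}

\begin{proof}
For $t<4$ there is only one such integer. Otherwise, extend the beta integral to complex $j$. For $x\ge1$,
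$$|\Gamma(x)/\Gamma(x+iv)|^2=\prod_{k\ge0}\big(1+v^2/(x+k)^2\big)\le e^{2v^2/x}.$$
Hence $F$ is analytic and bounded by $e^4$ on the disc $|j-j_0|\le\sqrt t$. Truncate its Taylor series.
\end{proof}

After a randomized probability transform, we may take $y$ uniform on $[0,1]$. Let $\cF_a$ be generated by the first $a$ sorted pairs $(y_{(i)},z_i)$. Given $\cF_a$, the remaining pairs are a sorted independent sample from the law conditioned on $y>y_{(a)}$. So each of the following functions has the form in Lemma \ref{lem:beta}, with $|g|\le\ell^2$ and the beta parameters shown:
\begin{align}
j&\mapsto\bE(z_j\mid\cF_a), &&(j-a,\ n+1-j);\label{S1}\\
k&\mapsto\bE(z_iz_{i+k}\mid\cF_a),\quad k\ge1, &&(k,\ n+1-i-k);\label{S2}\\
i&\mapsto\bE(z_iz_{i+k}\mid\cF_a), &&(i-a,\ n+1-i-k).\label{S3}
\end{align}
For \eqref{S2}, condition first on $\cF_i$. For \eqref{S3}, note that $y_{(i)}$ and $y_{(i+k)}$ cut $[y_{(a)},1]$ into three proportions with a Dirichlet law. The law of the middle one does not depend on $i$. It is independent of the share of the first in the sum of the outer two, and that share has the stated beta law. The same statements hold with the order of the sample reversed.

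\medskip\noindent\textbf{Step 1: the list.}
Let $s$ range over $1,2,4,\dots,s_0$, where $n^{1/4}/2<s_0\le n^{1/4}$. Cut $\{1,\dots,n\}$ into consecutive \emph{$s$-windows} of length $s$, the last possibly shorter. Let $Q_s$ project onto the vectors that are polynomial on each $s$-window. Then $Q_1=I$, and $Q_{s_0}$ has rank $O(n^{3/4}\ell^2)=o(p)$. Put
$$\mathcal M=\{M:\ 0\preceq M\preceq\ell I,\ MQ_{s_0}=0\}.$$

For symmetric $\Delta$ with $\Delta Q_{s_0}=0$, let $\Delta_s$ keep the entries with $8s^2\le|i-j|<32s^2$. The lower limit is dropped for $s=1$ and the upper limit for $s=s_0$, so that $\Delta=\sum_s\Delta_s$. Keeping an interval of diagonals multiplies the operator norm by $O(\ell)$. Indeed, the result is an integral of unitary conjugates of $\Delta$ against a Dirichlet kernel.

Put $Y_s(\Delta)=Q_s\Delta_sQ_s$. It vanishes outside the band $|i-j|\le34s^2$. For $s=s_0$ this is because $Y_s=-Q_s(\Delta-\Delta_s)Q_s$.

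Let $J_s=\lceil\sqrt n\,\ell^{16}/s^2\rceil$, and let $n_s$ be the largest multiple of $s$ not exceeding $n-68s^2$. A \emph{block system} partitions $\{1,\dots,n_s\}$, for every $s$, into at most $J_s+1$ intervals made of $s$-windows. There are $\exp(O(\sqrt n\ell^{17}))$ block systems.

Fix a block $B=(a,a']$ at scale $s$. Split it into $O(\sqrt{|B|})$ intervals, each lying within distance $\frac12\sqrt{\min(i-a,a'+1-i)}$ of one of its points $i$. Split the lags $0\le k\le34s^2$ into $O(s)$ intervals, each lying within $\frac12\sqrt k$ of one of its points $k$. A product of two such intervals is a \emph{tile}. The \emph{tile moments} of $\Delta$ are the coefficients of the array
$$(i,k)\mapsto Y_s(\Delta)_{i,i+k}\,\one\{i+k\in B\}$$
against an orthonormal basis of tensor product polynomials on each tile. They are linear in $\Delta$. By Cauchy--Schwarz, their number is at most
$$C\sum_sr^2s\sqrt{nJ_s}=O(n^{3/4}\ell^{13}).$$

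For each block system, group the members of $\mathcal M$ by their tile moments and by $\tr M$ and $\tr M^{1/2}$, all rounded down to $n^{-3}\mathbb Z$. Choose one representative $M^*$ from each group. There are $\exp(O(n^{3/4}\ell^{14}))=\exp(o(p))$ representatives in all. For each, round the eigenvalues of $(M^*)^{1/2}$ down to $n^{-1/2}\mathbb Z$, and put the resulting spectral decomposition of $\cH$ in $\cL$.

Next, consider all collections of at most $m=\lfloor p/\ell^2\rfloor$ disjoint intervals of ranks. There are $\exp(O(p/\ell))$ of them. For each, take the vectors that are polynomial on these intervals and zero elsewhere, center them, and let $P_1$ project onto their span. Its rank is at most $rm\le2p$. Add $\{P_1,I-P_1\}$ to $\cL$.

\medskip\noindent\textbf{Step 2: the alternative.}
The \emph{energy} of an interval is the squared norm of the projection of $z$ onto the polynomials on that interval. Let $\mathcal E$ be the event that some $m$ or fewer disjoint intervals have total energy at least $p\ell$. Centering changes $z$ by a vector of norm $O(\ell)$ whp. So on $\mathcal E$ the event in (a) holds whp.

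Let $e_s(i)$ be $1/s$ times the largest energy of an interval of length at most $s$ containing $i$. Write $e_s(B)=\sum_{i\in B}e_s(i)$. Then $0\le e_s(i)\le\ell^2$, and $\|(Q_sz)_B\|^2\le e_s(B)$ for every block $B$.

The sum of $e_s$ over a window is at most the energy of one interval of length at most $s$ that meets the window. Taking every third window makes these intervals disjoint. Hence, off $\mathcal E$,
$$e_s([1,n])\le E_s:=4(p+n/s)\ell^3 .$$
Replacing one observation causes one deletion and one insertion in the sorted sequence, and so changes $e_s(B)$ by $O(s\ell^2)$ for any interval $B$. By McDiarmid's inequality, whp
$$|e_s(B)-\bE e_s(B)|\le s\sqrt n\,\ell^3\quad\text{for all $s$ and all intervals }B.$$
If $\bE e_s([1,n])>2E_s$ for some $s$, it follows that $\mathcal E$ holds whp, which is case (a). Otherwise, form blocks from left to right, closing each when $\bE e_s(B)$ reaches $2E_s/J_s$. This gives a nonrandom block system for which, whp, every block satisfies
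\begin{equation}\label{energy}
\|(Q_sz)_B\|^2\le K_s:=2E_s/J_s+2s\sqrt n\,\ell^3 .
\end{equation}
We use this system to prove (b).

\medskip\noindent\textbf{Step 3: a representative has the same quadratic form.}
Let $M'\in\mathcal M$ be nonrandom, let $M^*$ be its representative, and put $\Delta=M'-M^*$. We claim that whp
\begin{equation}\label{key}
z^\top\Delta z=o(p).
\end{equation}

We first replace $\Delta_s$ by $Y_s=Y_s(\Delta)$. For $s=1$ they are equal. For $s>1$, let $U$ be the upper triangle of $\Delta_s$, so that $\|U\|=O(\ell^2)$. Then
$$\tfrac12z^\top(\Delta_s-Y_s)z=z^\top U(I-Q_s)z+z^\top(I-Q_s)UQ_sz .$$
Cut the ranks into consecutive intervals $D_1,D_2,\dots$ of length $4s^2$. The first term on the right is
$$\sum_j\big\langle(U^\top z)_{D_j},\ ((I-Q_s)z)_{D_j}\big\rangle .$$
The first factor is known at the end of $D_{j-2}$. By \eqref{S1} and Lemma \ref{lem:beta}, the conditional mean of the second factor at that time is negligible, except for the last two intervals. The $j$th summand is bounded by $2s\ell\|(U^\top z)_{D_j}\|$, and the squares of these bounds sum to $O(s^2n\ell^8)$ surely.

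Apply the Azuma--Hoeffding inequality with predictable bounds to even and odd $j$ separately, and bound the last two summands directly. The sum is $O(s\sqrt n\ell^5)$ whp. The second term is handled in the same way with the sample reversed. Summing over $s$,
$$z^\top\Delta z=\sum_sz^\top Y_sz+O(n^{3/4}\ell^5).$$

Now let $Z_B=z_B^\top(Y_s)_{BB}z_B$. The part of $Y_s$ outside the diagonal blocks has norm $O(\ell^2)$ and involves $O(J_ss^2)$ coordinates. Therefore
$$z^\top Y_sz=\sum_BZ_B+O(\sqrt n\ell^{20}).$$

For $i\in B=(a,a']$ and $k\le34s^2$, we have $n+1-i-k\ge\max(k,a'+1-i)$. By \eqref{S2} and \eqref{S3}, the array $\bE(z_iz_{i+k}\mid\cF_a)$ is, on each tile, negligibly close to a polynomial in either variable when the other is fixed. Applying the two orthogonal projections in turn shows that it is negligibly close to a tensor product polynomial. All tile moments of $\Delta$ are at most $n^{-3}$ in absolute value, so $\sum_B|\bE(Z_B\mid\cF_a)|\le1$.

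Since $B$ is a union of windows, \eqref{energy} gives $|Z_B|\le C\ell^2K_s$ whp. Truncate $Z_B$ at this level. As $|Z_B|\le n^2$ always, Markov's inequality shows that whp the conditional means change by at most $1$ in total. The Azuma--Hoeffding inequality now gives, whp,
$$\Big|\sum_BZ_B\Big|\le C\ell^3\sqrt{J_s}\,K_s=O\big(p/\ell^2+n^{3/4}\ell^{14}\big).$$
Summing over the $O(\ell)$ scales proves \eqref{key}.

\medskip\noindent\textbf{Step 4: transfer of the criterion.}
Writing $V=A+\sigma I$ on $\cH$, we have from \eqref{Phi}
\begin{equation}\label{PhiV}
\Phi_\theta(A)=\zeta^\top V^2\zeta+\theta\tr V^2-2\theta(1+\sigma)\tr V+\text{a term free of }A .
\end{equation}
Put $M=V^2$. Replacing $V$ by $M^{1/2}$ does not increase \eqref{PhiV}. Define $M'$ by
$$v^\top M'v=\min_{w\in\mathrm{range}(Q_{s_0})}(v-w)^\top M(v-w).$$
Then $M'\in\mathcal M$, $M'\preceq M$, and $M-M'$ has rank $o(p)$. By interlacing, $\tr M$ and $\tr M^{1/2}$ change by $o(p)$. So replacing $M$ by $M'$ increases \eqref{PhiV} by at most $o(p)$.

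Next replace $M'$ by its representative $M^*$. The two traces change by at most $n^{-3}$. Since $\Delta\one=0$, \eqref{key} shows that the quadratic form changes by $o(p)$ whp. Finally, rounding the eigenvalues of $(M^*)^{1/2}$ costs $O(\ell\sqrt n)$. The rounded operator minus $\sigma I$ is the required $A^*$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $\kappa$ and $\varepsilon\le1/2$. Put $\theta_0=2/\varepsilon$, and take $t_0$ and $\eta_0$ as in Appendix \ref{app:oracle}. Since $\log|\mathcal D|=o(p)$, Lemma \ref{lem:gauss} with $w=\zeta$ holds whp for all $A\in\mathcal D$ at once, with any fixed accuracy.

\medskip\noindent\textbf{The scores are accurate.}
Let $A$ be accepted, and normalize its fitted vector $u=a\zeta+Gb$ by $\|u\|^2=N$. Then $a^2+\|b\|^2$ is bounded above and below by constants depending on $\kappa$. The eigenvector equation gives $G^\top Tu=\lambda_AG^\top u$, which has norm at most $3\delta d$. The first estimate of Lemma \ref{lem:gauss} then shows that $t$ is bounded.

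So $E$ can be made arbitrarily small, by choosing first the accuracy in the lemma and then $\delta$. The four estimates and $|u^\top Tu|\le\delta d$ give, up to arbitrarily small errors,
\begin{equation}\label{score}
\|b\|^2\approx t\approx S_A/\gamma,\qquad a^2+(1-\gamma)\|b\|^2\approx1 .
\end{equation}
Hence $a^2/(a^2+\|b\|^2)\approx\hat R_A^2$. Choose $\delta$ so that every accepted score is within $\varepsilon$ of the true $R^2$.

\medskip\noindent\textbf{A good candidate is accepted.}
Call $A\in\mathcal D$ \emph{$\theta$-good} if
$$\zeta^\top A\zeta=o(d),\qquad\|A\zeta\|^2\le(\theta+o(1))(d-\tr A^2),$$
where $\theta\le\theta_0+1$. Lemma \ref{lem:gauss} then gives $\min_b(\zeta+Gb)^\top T(\zeta+Gb)=o(d)$. Together with $G^\top TG\succ0$ and $\|a\zeta+Gb\|^2\ge cNa^2$, this yields $\lambda_A=o(\gamma)$. So $A$ is accepted. By \eqref{score}, with the tolerances small enough, its $R^2$ is at least $1/(1+\theta)-\varepsilon$. Therefore
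\begin{equation}\label{good}
R^2(\hat\beta^*)\ge1/(1+\theta)-3\varepsilon\quad\text{whenever a $\theta$-good $A$ exists.}
\end{equation}

\medskip\noindent\textbf{Case (a) of Proposition \ref{prop:list}.}
Put $V=P_1-(\tr P_1/N)I$ and $x=\zeta^\top V\zeta/d$, so that $x\ge\ell/3$. The operator $A=\gamma I-V/x$ has trace $d$ and satisfies
$$\zeta^\top A\zeta=0,\qquad\tr A^2=\gamma d+o(d),\qquad\|A\zeta\|^2\le\|V\zeta\|^2/x^2=o(d).$$
After rounding its eigenvalues down, it is $0$-good.

\medskip\noindent\textbf{Case (b).}
We may assume $R^2(\hat\beta_W)>\varepsilon$, so that $\err\le\theta_0$. Choose a multiple $\theta$ of $\varepsilon$ in $[\err+\varepsilon,\err+2\varepsilon]$. Combine Propositions \ref{prop:oracle} and \ref{prop:list}, with a union bound over $\mathcal N$ and the finitely many values of $\theta$. Whp, $\Phi_\theta(A^*)<0$ for some $A^*$ adapted to a decomposition $(P_k)\in\cL$. This decomposition belongs to a nonrandom set of polynomial size.

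Put
$$\Omega=\sum_k\frac{\|P_k\zeta\|^2}{\tr P_k}\,P_k .$$
Almost surely $\Omega\succ0$, and $\tr\Omega=N$. Every adapted $A$ satisfies $\zeta^\top A\zeta=\tr A\Omega$. So $\Phi_\theta$ is minimized over adapted operators by
\begin{equation}\label{weights}
A_\theta=\theta\,\{I-(1-\gamma)\Omega\}(\theta I+\Omega)^{-1}.
\end{equation}
Take the trace of $A_\theta(\theta I+\Omega)=\theta I-\sigma\Omega$, before and after multiplying it by $A_\theta$. This gives
$$\zeta^\top A_\theta\zeta=\theta(d-\tr A_\theta),\qquad\|A_\theta\zeta\|^2+\theta\tr A_\theta^2=\theta\tr A_\theta-\sigma\zeta^\top A_\theta\zeta .$$
Consequently $\Phi_\theta(A_\theta)=\theta(1+\sigma)(d-\tr A_\theta)$, and so $\tr A_\theta>d$.

As $A_{\theta'}\to0$ when $\theta'\to0$, there is $\theta'\in(0,\theta)$ such that $A=A_{\theta'}$ has trace $d$. The same identities give
$$\zeta^\top A\zeta=0,\qquad\|A\zeta\|^2=\theta'(d-\tr A^2),\qquad-\theta I\preceq A\prec I .$$
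Round its eigenvalues down to $n^{-2}\mathbb Z$. The result lies in a nonrandom set of size $\exp(O(\sqrt n\ell^2))$, so Lemma \ref{lem:noise} gives $\tr A^2\le(1-\eta_0)d$. It therefore belongs to $\mathcal D$ and is $\theta$-good.

\medskip
In both cases, \eqref{good} yields $R^2(\hat\beta^*)\ge R^2(\hat\beta_W)-6\varepsilon$ whp. To remove the dependence on $(\kappa,\varepsilon)$, use the tolerances for $\kappa=\varepsilon=1/j$ when $n_j\le n<n_{j+1}$. Choose the increasing sequence $n_j$ so that the failure probability of the $j$th procedure is at most $n^{-j}$ for all $n\ge n_j$. \qed

\section{Proofs of Proposition \ref{prop:strict} and Theorem \ref{thm:lower}}\label{app:examples}

Let $g:[0,1]\to\{-1,0,1\}$ have integral zero, and let $0<a\le1/2$. With $\phi$ the standard Gaussian density and $\|\beta\|=1$, consider the joint density
\begin{equation}\label{family}
\phi(\bx)\{1+a\,g(y)\,\mathrm{sign}(\beta^\top\bx)\},\qquad0\le y\le1 .
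\end{equation}
Then $\bx$ is standard Gaussian, $y$ is uniform, and \eqref{model} holds. Moreover $\bE(z\mid y)=a\sqrt{2/\pi}\,g(y)$ and $\bE(z^2\mid y)=1$, so the model is in $\mathcal P(p,1/2)$. Write the sorted indices as $z=\nu+e$, where $\nu$ is their conditional mean given the responses. The $e_i$ are conditionally independent and uniformly sub-Gaussian, with variances $1-\nu_i^2$.

\begin{proof}[Proof of Proposition \ref{prop:strict}]
Take $a=1/2$. Let $g$ alternate in sign on the first $2\lfloor p/\ell^3\rfloor$ consecutive intervals of length $\ell^5/n$, and vanish afterwards. Whp, $\|\nu\|^2$ and $(z^\top\nu)^2/\|\nu\|^2$ are of order $p\ell^2$. So the event $\mathcal E$ of Appendix \ref{app:list} holds, and case (a) of Appendix \ref{app:main} gives $R^2(\hat\beta^*)\to1$.

On $\cH$, the SIR kernel is a projection $P_H$ of rank $H-1\le N/2$. Put $s=\zeta^\top P_H\zeta-(H-1)$. Suppose SIR has $\err\le\theta_0$. Up to rounding, the operator in Proposition \ref{prop:oracle} is $A=\gamma I-x\{P_H-(H-1)I/N\}$ for a scalar $x$. Its properties give $x=O(1)$, $x^2H=O(d)$ and $xs\ge d/3$. Hence $|s|\ge c(p+\sqrt{pH})$.

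On the other hand, the Hanson--Wright inequality gives, whp for all $H$,
$$|s|\le C\big(\|P_H\nu\|^2+\|\nu\|^2H/n+\sqrt H\ell^2\big).$$
If $n/H\le\ell^{10}$, the first two terms are $O(p\ell^2)=o(\sqrt{pH})$. If $n/H>\ell^{10}$, Bernstein's inequality, uniformly over intervals of length at most $2/H$, shows that the sum of $\nu_i$ over any slice is $O(\ell\sqrt{n/H})$. Only $O(1+p\ell^2H/n)$ slices meet the support of $\nu$, so the first two terms are $o(p)$. In both cases $s=o(p+\sqrt{pH})$, a contradiction. Since $\theta_0$ is arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Split $[0,1]$ into $\omega=\lfloor n^{3/4}/\ell^6\rfloor$ equal cells. Given signs $\tau_1,\dots,\tau_\omega$, let $g$ equal $\tau_j$ on the left half of cell $j$ and $-\tau_j$ on its right half. Use \eqref{family} with $na^2=\sqrt{p\omega}/\ell$.

\emph{Every estimator fails.} Draw $\beta$ and $\tau$ uniformly. Let $L_\beta$ be the likelihood ratio of the sample against the model with $a=0$, averaged over $\tau$. Let $\bE_0$ denote expectation under that model. With $t=\beta^\top\beta'$ and $\rho=\frac2\pi\arcsin t$, so that $|\rho|\le|t|$, we have
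$$1\le\bE_0L_\beta L_{\beta'}=\bE\big(1+a^2\rho\,\tau^\top\tau'/\omega\big)^n\le\exp\Big(\frac{n^2a^4\rho^2}{2\omega}\Big)\le\exp\Big(\frac{pt^2}{2\ell^2}\Big).$$
For independent $\beta,\beta'$, the even moments of $\sqrt p\,t$ are at most those of a standard normal variable. So the right side has mean at most $(1-\ell^{-2})^{-1/2}$.

Put $\Xi=\bE_\beta[(\beta\beta^\top-I/p)L_\beta]$. Since $\bE t^2=1/p$,
$$\bE_0\|\Xi\|_F^2=\bE\big[(t^2-1/p)(\bE_0L_\beta L_{\beta'}-1)\big]=O(\ell^{-2}).$$
For any unit vector estimator, the prior average of $\bE R^2(\hat\beta)$ is $1/p+\bE_0\hat\beta^\top\Xi\hat\beta\le1/p+O(1/\ell)$. Some $(\beta,\tau)$ therefore satisfies this bound.

\emph{For every $\tau$, some kernel succeeds.} Put $s=n/(2\omega)$, and cut the ranks into intervals $D$ of length $\lfloor s^2/\ell^4\rfloor$. For each $D$ and each multiple $h$ of $s/\ell$ with $|h|\le2\ell\sqrt n$, form the vector
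$$\big(g((i+h)/n)\,\one\{i\in D\}\big)_{i\le n},$$
where $g=0$ outside $[0,1]$. Let $W$ project onto the span of these overlapping patterns, after centering. Its rank $m$ satisfies
$$m=O(n^{3/2}\ell^6/s^3)=O(\omega/\ell^6),\qquad\text{and hence}\qquad p+\sqrt{pm}=o(na^2).$$

By concentration of uniform order statistics, whp $|ny_{(i)}-i|\le\ell\sqrt n$ for all $i$, and $ny_{(i)}-i$ varies by at most $s/\ell$ on each $D$. So each $D$ has a shift $h$ with $|ny_{(i)}-i-h|\le2s/\ell$ throughout $D$. Its pattern agrees with $g(y_{(i)})$ unless $y_{(i)}$ lies within $2s/(n\ell)$ of an endpoint of a half cell. The expected fraction of such observations is $O(1/\ell)$. Hence $\|W\nu\|^2=(2/\pi+o_P(1))na^2$.

Subtracting a multiple of the identity does not change the estimator, so replace $W$ by the traceless operator $W_0=W-(m/N)I$ on $\cH$. The $e_i$ have equal conditional variances, so $e^\top W_0e$ has mean zero and variance $O(m)$. Also $\|W_0z\|^2=O_P(m+na^2)$. Together with \eqref{HW}, this gives
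\begin{gather*}
z^\top W_0z=(2/\pi+o_P(1))\,na^2,\\
\|G^\top W_0z\|=O_P\big(\sqrt{p(m+na^2)}\big),\qquad\|G^\top W_0G\|=O_P(\sqrt{pm}+p).
\end{gather*}
In coordinates where the index comes first, $X^\top W_0X/(na^2)$ therefore differs from $\mathrm{diag}(2/\pi,0,\dots,0)$ by $o_P(1)$ in operator norm. Since $p=o(n)$, also $\|X^\top X/n-I\|=o_P(1)$. It follows that $R^2(\hat\beta_W)\to1$ in probability, uniformly in $(\beta,\tau)$.
\end{proof}

\end{appendices}

\end{document}
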